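# Nonnegative Matrix Factorization Requires Irrationality in Codimension One

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rational matrix of nonnegative rank $r$ need not have a rational nonnegative factorization of inner dimension $r$. The known examples are special in several ways at once. We ask whether irrationality can instead be typical on the boundary of the set of matrices of nonnegative rank $r$, and show that this happens exactly when $r\ge5$. For each such $r$ we exhibit a full-dimensional piece of the boundary, consisting of strictly positive matrices, on which almost every rational matrix requires irrational factors. The degree of the required field can be exponential in $r$, and for $r\ge8$ radicals do not suffice. We also show that a gap of $k$ between the rational and real nonnegative ranks forces codimension at least $k$, and that not every Galois group can occur generically.

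## 1. Introduction

A *nonnegative matrix factorization* (NMF) of an $n\times m$ matrix $M$ is an identity $M=WH$ in which $W$ and $H$ have nonnegative entries. If $W$ has $r$ columns, the NMF is *$r$-dimensional*. The least possible $r$ is the *nonnegative rank* $\operatorname{rank}_+(M)$. Allowing only rational factors defines $\operatorname{rank}_+^{\mathbb Q}(M)$.

Cohen and Rothblum [5] asked whether the two numbers agree on rational matrices. Chistikov, Kiefer, Marušić, Shirmohammadi, and Worrell [4] and, independently, Shitov [14] showed that they do not. The example in [4] rests on a coincidence. Two separate nested-triangle problems bound one parameter from opposite sides, and both are tuned to produce the polynomial $u^2-4u+2$. Had the two quadratics shared only one root, that root would have been rational.

One coincidence is unavoidable. Among matrices of rank $r$, every counterexample lies on the boundary of the set of matrices of nonnegative rank $r$, and so satisfies one polynomial equation. This suggests the following question.

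> **Problem.** Is a second coincidence necessary, or can a typical rational matrix on a full-dimensional piece of the boundary require irrational factors?

In this paper we show that a second coincidence is necessary for $r=4$ and unnecessary for every $r\ge5$.

### Discussion

For $r\le3$ there are no counterexamples, by a theorem of Kubjas, Robeva, and Sturmfels [9, Corollary 4.6]. They also determined the boundary for $r=3$, building on Mond, Smith, and van Straten [11]. The boundary matters in applications: in their experiments with random $8\times8$ data and $r=5$, it contained 96% of the maximum likelihood estimates [9, Table 1]. Krone and Kubjas [8] studied it for larger $r$ through rigidity theory.

Shitov's universality theorem [15] (see also [6]) shows that any real number field can be forced by a suitable rational matrix. Those matrices, like the ones in [4, 14], have many prescribed zeros, so the constructions give no information in codimension one. An earlier example of Shitov [13] has rank and nonnegative rank five, but irrational entries. For tensors, rational inputs that need fields of large degree are given in [16].

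Our construction has two steps. First, we factor a square matrix $K$ with zero diagonal into two cyclic band matrices. This amounts to choosing some of the roots of a polynomial attached to $K$. The algebra is that of periodic difference operators and is classical; see [10] and [7, Section 2]. It yields irrationality at the cost of one equation for each diagonal entry.

Second, we add a positive rank-one term to $K$ and border the result. The border forces a single positive combination of the diagonal entries of $K$ to vanish, and nonnegativity then forces each of them to vanish. Thus one equation replaces all the previous ones. This merging of equations is the main new ingredient.

To pass from local to global uniqueness we append rows and columns close to those of the intended factors. This device comes from [4, 13]; a general form is [8, Corollary 4.7].

For $r=4$ we show that the normal vector of the boundary, which is rational, always reveals enough of a factorization to produce a rational one. Finally, Appendix A shows that universality has no generic analogue. For instance, if a generic boundary matrix has a unique NMF, then this NMF cannot generate a cyclic cubic extension.

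## 2. Preliminaries

A matrix is *positive* if all its entries are strictly positive. The *dimension* of a set is that of its Zariski closure. For semialgebraic sets this is the usual dimension, and the relative boundary of a semialgebraic subset of a semialgebraic set $S$ has smaller dimension than $S$ [3, Section 2.8].

### 2.1. Nonnegative Rank and Its Boundary

Fix $n,m>r$ and put
$$D=r(n+m-r).$$
The real $n\times m$ matrices of rank exactly $r$ form a $D$-dimensional manifold $\mathcal M$. It is covered by finitely many *charts*: if an $r\times r$ submatrix is invertible, then the $D$ entries in its rows or columns determine the others by rational formulas.

If $M=WH\in\mathcal M$ with inner dimension $r$, then all such factorizations have the form $(Wg)(g^{-1}H)$. The tangent space $T_M\mathcal M$ consists of the matrices $\dot WH+W\dot H$.

Let $\mathcal N\subseteq\mathcal M$ be the set of matrices of nonnegative rank $r$. It is semialgebraic and closed in $\mathcal M$ [2]. Its interior and its boundary $\partial\mathcal N$ are taken in $\mathcal M$.

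We say that $M\in\mathcal N$ has a *unique NMF* if its $r$-dimensional NMF is unique up to scaling and permuting the columns of $W$. In that case the entries of the rank-one terms $W_{:,k}H_{k,:}$ generate the *factorization field* $\mathbb F_M$. The matrix has an $r$-dimensional NMF over a field $\mathbb F\subseteq\mathbb R$ exactly when $\mathbb F\supseteq\mathbb F_M$.

The first part of the next lemma is well known; compare [8, Section 5].

**Lemma 2.1.** *Let $M\in\mathcal N$.*

1. *If $M$ is an interior point, then it has an $r$-dimensional NMF with positive factors. These can be taken rational if $M$ is rational.*
2. *Suppose that $M$ is rational, $M_{ij}=0$, and $\mathcal N$ contains all nearby matrices of $\mathcal M$ whose $(i,j)$ entry is zero. Then $M$ has a rational $r$-dimensional NMF.*

*Proof.* (1) Let $J_1,J_2$ be the all-ones matrices of orders $n,m$. For small $\varepsilon>0$ the matrix $(I-\varepsilon J_1)M(I-\varepsilon J_2)$ has an $r$-dimensional NMF $W'H'$. The inverses $(I-\varepsilon J_a)^{-1}=\sum_k\varepsilon^kJ_a^k$ are positive, $W'$ has no zero column, and $H'$ has no zero row. Hence
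$$W=(I-\varepsilon J_1)^{-1}W',\qquad H=H'(I-\varepsilon J_2)^{-1}$$
are positive factors of $M$. If $M=AB$ is a rational rank factorization, write $W=AT$ and $H=T^{-1}B$, and replace $T$ by a nearby rational matrix.

(2) Repeat the argument with row $i$ of $J_1$ and column $j$ of $J_2$ set to zero. Now $W$ is positive outside row $i$, and $H$ is positive outside column $j$. Rescale so that $\eta=H_{:,j}$ is rational. The conditions $A_{i,:}T\ge0$ and $T\eta=B_{:,j}$ define a rational polyhedron containing $T$. Replace $T$ by a nearby rational point of this polyhedron. ∎

Call $M\in\partial\mathcal N$ *regular* if there is a rational function $f$ of the matrix entries, with rational coefficients and defined at $M$, such that $f(M)=0$, $df\neq0$ on $T_M\mathcal M$, and $f\ge0$ on $\mathcal N$ near $M$.

**Lemma 2.2.** *The nonregular points of $\partial\mathcal N$ lie in a variety over $\mathbb Q$ of dimension at most $D-2$.*

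*Proof.* In a chart, quantifier elimination describes $\mathcal N$ by sign conditions on finitely many nonzero rational polynomials. The squarefree part $f$ of their product vanishes on $\partial\mathcal N$, and the set $f=df=0$ has dimension at most $D-2$.

Any other boundary point has a neighbourhood in which the sets $f>0$ and $f<0$ are connected and have dense union. Each of them is contained in $\mathcal N$ or disjoint from it. They cannot both be contained in $\mathcal N$, because $\mathcal N$ is closed and the point is not interior. So $f$ or $-f$ is as required. ∎

Let $M=WH$ be an $r$-dimensional NMF of a regular point, and let $Z=\nabla f(M)$. The pair $(W,H)$ minimizes $f(WH)$ locally among nonnegative pairs. Therefore
$$
\begin{aligned}
&ZH^\top\ge0\ \text{ and vanishes on the support of }W,\\
&W^\top Z\ge0\ \text{ and vanishes on the support of }H.
\end{aligned}\tag{2.1}
$$
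These two matrices are not both zero, since $df\ne0$ on $T_M\mathcal M$. Similar complementarity conditions appear in [9, Theorem 3.5].

### 2.2. Thin Sets

A subset of $\mathbb Q^\ell$ is *thin* if it is covered by finitely many proper subvarieties and finitely many sets $\pi(Y(\mathbb Q))$, where $Y$ is irreducible and $\pi:Y\to\mathbb A^\ell$ is dominant of finite degree at least two. We use two forms of Hilbert's irreducibility theorem [12, Chapter 3].

- A separable polynomial over $\mathbb Q(\theta_1,\dots,\theta_\ell)$ keeps its degree and Galois group under all rational specializations outside a thin set.
- A thin set has $O(N^{\ell+1/2}\log N)$ points of projective height at most $N$.

A nonempty open subset of $\mathbb R^\ell$ contains on the order of $N^{\ell+1}$ rational points of height at most $N$. A thin set therefore has density zero in it. We say *almost every* to mean "outside a thin set."

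### 2.3. Cyclic Band Matrices

Let $p,q\ge1$, $d=p+q$, and $s=d+2$. For an $s\times s$ matrix $X$, let $X[z]$ be obtained by multiplying the entries below the diagonal by a variable $z$.

In $\det X[z]$, a permutation $\pi$ contributes a multiple of $z^e$, where $se$ is the sum of the displacements $(\pi(i)-i)\bmod s$. Consequently, if $K$ has zero diagonal, then
$$\chi_K(z)=z^{-1}\det K[z]$$
is a polynomial of degree at most $d$.

Call a pair $(U,V)$ of complex $s\times s$ matrices *banded* if, with differences taken modulo $s$,
$$U_{ik}\ne0\iff k-i\in\{1,\dots,p+1\},\qquad V_{kj}\ne0\iff j-k\in\{0,\dots,q\},$$
and all $V_{kk}=1$. These patterns are complementary:
$$\text{for all }i,k,\text{ exactly one of }U_{ik},\,V_{ki}\text{ is nonzero.}\tag{2.2}$$
Thus $K=UV$ has zero diagonal.

Let $\Lambda$ have entries $\Lambda_{i,i+1}=1$ for $i<s$, $\Lambda_{s,1}=z$, and zeros elsewhere. Then $\Lambda^s=zI$. Every matrix over $\mathbb C[z,z^{-1}]$ is uniquely a finite sum $\sum_{c\in\mathbb Z}\Delta_c\Lambda^c$ with constant diagonal matrices $\Delta_c$. Moving $\Lambda$ past a diagonal matrix permutes its entries cyclically. The matrices $X[z]$ are exactly the sums with $0\le c<s$.

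The product $U[z]V[z]$ involves only the powers $1,\dots,s-1$ of $\Lambda$, so it equals $K[z]$. Hence
$$\chi_K=\varphi\psi,\qquad\text{where}\quad\varphi=z^{-1}\det U[z],\quad\psi=\det V[z].\tag{2.3}$$
Counting displacements shows that $\varphi$ and $\psi$ are polynomials of degrees exactly $p$ and $q$, and that $\psi(0)=1$.

## 3. Main Result

**Theorem 3.1.** *Let $r\ge5$, $n\ge2r$, $m\ge2r-1$, $d=r-3$, and $1\le q<d$. There are a nonempty open set $\Theta\subseteq\mathbb R^{D-1}$ and a rational map $\theta\mapsto M(\theta)$ over $\mathbb Q$, defined on $\Theta$, such that the coordinates of $\theta$ are $D-1$ of the entries of $M(\theta)$ and the following hold.*

1. *For every $\theta\in\Theta$, the matrix $M(\theta)$ is positive, lies in $\partial\mathcal N$, and has a unique NMF.*
2. *For almost every rational $\theta\in\Theta$,*
$$\operatorname{rank}_+M(\theta)=r,\qquad\operatorname{rank}_+^{\mathbb Q}M(\theta)=r+1,\qquad[\mathbb F_{M(\theta)}:\mathbb Q]=\binom dq,$$
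*and the normal closure of $\mathbb F_{M(\theta)}$ has Galois group $S_d$.*
3. *Let $q=1$, $1\le\rho\le d$, and $\rho\equiv d\pmod2$. Then $\Theta$ can be chosen so that, for every number field $\mathbb F\subseteq\mathbb R$ of degree $d$ with $\rho$ real embeddings, the rational points $\theta$ with $\mathbb F_{M(\theta)}=\mathbb F$ are dense in $\Theta$.*

For $r=5$ we obtain a piece of the boundary, consisting of positive $10\times9$ matrices, on which each real quadratic field is required by a dense set of rational matrices. For $r\ge8$ the group $S_d$ is not solvable. Almost every rational matrix on the piece then has no $r$-dimensional NMF expressible in radicals.

The next theorem shows that the dimension $D-1$, the gap of one, and the threshold $r=5$ are all optimal. Define
$$\mathcal I_k=\{M\in\mathbb Q_+^{n\times m}:\operatorname{rank}_+(M)\le r,\ \operatorname{rank}_+^{\mathbb Q}(M)\ge r+k\}.$$

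**Theorem 3.2.** *Let $n,m>r$.*

1. *For every $k\ge1$, the set $\mathcal I_k$ is empty or has dimension at most $D-k$.*
2. *If $r=4$, then $\mathcal I_1$ lies in a variety of dimension at most $D-2$.*

Together with [9], the two theorems say that the counterexamples to the Cohen–Rothblum problem have codimension one, for large $n$ and $m$, if and only if $r\ge5$. Theorem 3.2 is proved in Section 5, independently of Theorem 3.1.

### 3.1. The Matrices

Put $p=d-q$ and $s=d+2=r-1$. Choose complex numbers $a_1,\dots,a_d$ with positive real parts such that

- the sets $\{a_1,\dots,a_p\}$ and $\{a_{p+1},\dots,a_d\}$ are closed under conjugation, and
- the numbers $(-a_j)^s$ are distinct and different from $1$.

Define $U^*$ and $V^*$ by
$$U^*[z]=\Lambda\prod_{j\le p}(I+a_j\Lambda),\qquad V^*[z]=\prod_{j>p}(I+a_j\Lambda).$$
Pairing conjugate factors shows that $(U^*,V^*)$ is a nonnegative banded pair. Since $\det(I+a\Lambda)=1-(-a)^sz$, both matrices are invertible, and their polynomials $\varphi^*,\psi^*$ are coprime.

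We consider the products $M=WH$, where
$$
W=\begin{pmatrix}W_0\\E\\W_1\end{pmatrix},\qquad
H=\begin{pmatrix}H_0&F&H_1\end{pmatrix},\tag{3.1}
$$
$$
W_0=\begin{pmatrix}U&w\\ \gamma^\top U&0\end{pmatrix},\qquad
H_0=\begin{pmatrix}V\\h^\top\end{pmatrix},\qquad
F=\begin{pmatrix}C&*\\0&*\end{pmatrix}.
$$
The parameters are as follows, with distances measured entrywise.

- $(U,V)$ is a nonnegative banded pair at distance less than $\varepsilon$ from $(U^*,V^*)$.
- The vectors $w,h,\gamma\in\mathbb R^s$ are at distance less than $\varepsilon$ from $\mathbf1,\mathbf1,\mathbf1/s$, and $\gamma^\top w=1$.
- The $r\times r$ matrices $E,F$ are at distance less than $\varepsilon$ from $I$. They are positive, except for the $s$ zeros below the $s\times s$ block $C$.
- $W_1$ and $H_1$ are arbitrary positive blocks, possibly empty.

Let $\Omega$ be the set of these parameters. It is a nonempty manifold of dimension
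$$s(s-1)+(3s-1)+r(n-r)+\bigl(r(m-s)-s\bigr)=D-1.$$

For small $\varepsilon$ the matrices $U,V,C,E,F$ are invertible. So is $W_0$, because $\gamma^\top w=1$. Hence $M\in\mathcal N$. The support of every row of $W$ meets the support of every column of $H$, so $M$ is positive.

Write $K=UV$. Let $\theta\in\mathbb R^{D-1}$ list the entries of $M$ that lie in rows $1,\dots,r$ or in columns $s+1,\dots,s+r$, omitting $M_{r,1}$. Section 4 establishes the following proposition.

**Proposition 3.3.** *For all sufficiently small $\varepsilon>0$:*

1. *Every matrix $M$ given by (3.1) has a unique NMF.*
2. *The map $\theta$ is a homeomorphism of $\Omega$ onto an open set $\Theta\subseteq\mathbb R^{D-1}$. The matrices $M$ and $K$ are rational functions of $\theta$ over $\mathbb Q$, defined on $\Theta$.*
3. *The field $\mathbb F_M$ is generated by the entries of $M$ and the coefficients of $\psi$.*
4. *The $d+1$ coefficients of $\chi_K$ belong to a system of $D-1$ generators of the function field $\mathbb Q(\theta)$.*

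*Proof of Theorem 3.1.* (1) The unique NMF of $M$ contains zeros. By Lemma 2.1(1), $M$ lies on the boundary.

(2) By Proposition 3.3(4), $\chi_K$ is the general polynomial of degree $d$, with some further independent variables adjoined to its coefficient field. Its Galois group over $\mathbb Q(\theta)$ is therefore $S_d$. The same holds over $\mathbb Q$ for almost every rational $\theta$.

For such $\theta$, the factor $\psi$ selects $q$ of the $d$ roots. Since $\psi(0)=1$, Proposition 3.3(3) identifies $\mathbb F_M$ with the fixed field of the stabilizer of this subset. The action of $S_d$ on $q$-subsets is transitive and faithful, which gives the degree and the Galois group.

In particular, $\operatorname{rank}^{\mathbb Q}_+(M)\ge r+1$. By Theorem 3.2(1), the points with $M(\theta)\in\mathcal I_2$ lie in a proper subvariety, so equality holds almost everywhere.

(3) Choose the $a_j$ so that exactly $\rho$ of the numbers $(-a_j)^s$ are real. For small $\varepsilon$, every $\chi_K$ in the family then has $d$ distinct roots, exactly $\rho$ of them real.

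The generators in Proposition 3.3(4) define an isomorphism over $\mathbb Q$ between two Zariski open subsets of $\mathbb A^{D-1}$. It suffices to approximate a point $\theta_0\in\Theta$ in its domain. Let $\alpha$ be the root of $\psi$ at $\theta_0$.

Under its embeddings, $\mathbb F$ is dense in $\mathbb R^\rho\times\mathbb C^{(d-\rho)/2}$. So there is $\beta\in\mathbb F$ close to $\alpha$ whose other conjugates are close to the other roots of $\chi_K$. These conjugates are distinct, so $\mathbb Q(\beta)=\mathbb F$.

Replace $\chi_K$ by a nearby rational multiple of the minimal polynomial of $\beta$, and replace the other generators by nearby rational numbers. This gives a rational $\theta$ close to $\theta_0$. By continuity the root of $\psi$ at $\theta$ is $\beta$. Hence $\mathbb F_{M(\theta)}=\mathbb F$. ∎

**Remark 3.4.** For $r=5$, a rational matrix in the family has a rational 5-dimensional NMF exactly when the discriminant of $\chi_K$ is a square. Taking $a_{1,2}=2\pm\sqrt2$ gives
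$$
U^*V^*=\begin{pmatrix}0&1&4&2\\2&0&1&4\\4&2&0&1\\1&4&2&0\end{pmatrix},\qquad\chi(z)=-16z^2+136z-1,
$$
with discriminant $2\cdot96^2$. All twelve off-diagonal entries can be perturbed freely within the family.

## 4. Proof of Proposition 3.3

We first prove two facts about $K$. We then show that the last rank-one term of (3.1) cannot move, and finally that it can be read off from $M$ by rational formulas.

### 4.1. Two Lemmas on Matrices with Zero Diagonal

**Lemma 4.1.** *Let $(U,V)$ and $(U',V')$ be banded pairs with $UV=U'V'$. If $\varphi'=z^{-1}\det U'[z]$ and $\psi=\det V[z]$ are coprime, then the pairs are equal.*

*Proof.* Put
$$G=V'[z]\,V[z]^{-1}=U'[z]^{-1}\,U[z].$$
Both $\psi G$ and $z\varphi'G$ are polynomial matrices. By Bézout's identity, so is $zG$. Hence $G=\sum_{c=c_0}^{c_1}\Delta_c\Lambda^c$ with $\Delta_{c_0},\Delta_{c_1}\ne0$.

The coefficients of $\Lambda^0$ and $\Lambda^q$ in $V[z]$ are invertible. So $V'[z]=GV[z]$ has nonzero terms in degrees $c_0$ and $c_1+q$, which forces $c_0=c_1=0$. Thus $G$ is constant and diagonal. Since $V_{kk}=V'_{kk}=1$, we get $G=I$. ∎

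**Lemma 4.2.** *Fix the first $s-1$ rows of a matrix $K$ with zero diagonal. For generic values of these rows, the linear map $(K_{s,1},\dots,K_{s,s-1})\mapsto\chi_K$ is a bijection onto the polynomials of degree at most $s-2$.*

*Proof.* It suffices to check one choice, so let all off-diagonal entries in these rows be $1$. Let $y(z)$ be the vector of cofactors of the last row of $K[z]$. It is annihilated by the first $s-1$ rows. It is nonzero, because those rows are independent at $z=1$.

Subtracting consecutive rows gives $y_{i+1}=zy_i$ for $i\le s-2$. The first row gives $y_s=-(y_2+\dots+y_{s-1})$. Hence $y_1\ne0$, and
$$\chi_K=y_1\sum_{j<s}K_{s,j}z^{j-1}.$$
The map is therefore injective, and both spaces have dimension $s-1$. ∎

### 4.2. Uniqueness

Suppose that Proposition 3.3(1) fails. Then there is a sequence of parameters with $\varepsilon\to0$ and of NMFs $(Wg,g^{-1}H)$ in which $g$ is not a scaled permutation matrix. We show that, after scaling and permuting columns, $g=I$ eventually along a subsequence.

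*Step 1: $g$ tends to $I$.* Scale the columns of $g$ so that the nonnegative matrix $L=Eg$ has column sums $1$. The nonnegative matrix $R=g^{-1}F$ has the same column sums as $LR=EF$, and $EF\to I$. So $L$ and $R$ converge along a subsequence.

The limits are mutually inverse and nonnegative, so the limit of $L$ is a permutation matrix. After permuting columns we have $g\to I$.

Rescale the last column of $g$ so that it equals $\binom u1$. The last row of $g^{-1}$ then has the form $(v^\top,1)/(1+v^\top u)$. Here $u,v\in\mathbb R^s$ tend to $0$.

*Step 2: $u=v=0$.* Nonnegativity of $(Wg)_{r,r}$ and of the last row of $g^{-1}F$ gives
$$\gamma^\top Uu\ge0,\qquad v^\top C\ge0.\tag{4.1}$$
For $i\le s$ we have $M_{ii}=w_ih_i$, because $K_{ii}=0$. The last rank-one term of the new NMF is at most $M$ entrywise, so
$$\bigl(w_i+(Uu)_i\bigr)\bigl(h_i+(v^\top V)_i\bigr)\le w_ih_i\,(1+v^\top u).\tag{4.2}$$

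Multiply (4.2) by $\gamma_i/h_i$ and sum over $i$. Writing $\Gamma=\operatorname{diag}(\gamma_i/h_i)$ and using $\gamma^\top w=1$, we obtain
$$\gamma^\top Uu+v^\top y\le0,\qquad\text{where}\quad y=V\Gamma(w+Uu)-u.\tag{4.3}$$
The vector $C^{-1}y$ tends to $V^*\mathbf1/s$, so it is eventually positive. Since $v^\top y=(v^\top C)(C^{-1}y)$, both summands in (4.3) are nonnegative by (4.1).

It follows that $\gamma^\top Uu=0$ and $v^\top C=0$, so $v=0$. Now (4.2) says that $Uu\le0$. As $\gamma$ is positive, $Uu=0$, and so $u=0$.

*Step 3: $g=I$.* By Step 2, $g=\operatorname{diag}(g_0,1)$. The matrices $U'=Ug_0$ and $V'=g_0^{-1}V$ are nonnegative, have product $K$, and tend to $U^*$ and $V^*$. Rescale so that $V'_{kk}=1$; the scaling factors tend to $1$.

Eventually $U'$ and $V'$ are positive on their bands. Moreover, $K_{ii}=0$ gives $U'_{ik}V'_{ki}=0$ for all $i,k$. By (2.2), both matrices vanish off their bands. So $(U',V')$ is a banded pair.

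Finally, $\varphi'\to\varphi^*$ and $\psi\to\psi^*$, with constant degrees. Their resultant is therefore eventually nonzero. Lemma 4.1 gives $V'=V$, so $g=I$. This contradiction proves Proposition 3.3(1).

### 4.3. Coordinates

Take $\varepsilon$ so small that the polynomial $\varphi$ of any point of $\Omega$ is coprime to the polynomial $\psi$ of any point of $\Omega$. The upper left $r\times2s$ block of $M$ is
$$
\begin{pmatrix}X&Y\\x^\top&y^\top\end{pmatrix}
=\begin{pmatrix}K+wh^\top&UC\\ \gamma^\top K&\gamma^\top UC\end{pmatrix}.\tag{4.4}
$$
From it we recover, in turn,
$$
\gamma^\top=y^\top Y^{-1},\qquad h^\top=\gamma^\top X-x^\top,\qquad w_i=X_{ii}/h_i,\qquad K=X-wh^\top.\tag{4.5}
$$
The condition $\gamma^\top w=1$ becomes the equation of our piece of the boundary:
$$\sum_{i=1}^s\frac{\gamma_iX_{ii}}{(\gamma^\top X)_i-x_i}=1.\tag{4.6}$$

The omitted entry $M_{r,1}=x_1$ occurs only in the first denominator, and the first summand is nonzero. So (4.6) determines $x_1$ as a rational function of $\theta$. The submatrix $W_0F$ of $M$ is invertible, so all of $M$ is a rational function of $\theta$. By (4.5), so are $\gamma,h,w$, and $K$.

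By Lemma 4.1, $K$ determines $(U,V)$ within $\Omega$, and hence $W_0$. The remaining parameters are then determined by
$$H=W_0^{-1}M_{\{1,\dots,r\},:}\,,\qquad W=M_{:,\{s+1,\dots,s+r\}}F^{-1}.\tag{4.7}$$
Thus $\theta:\Omega\to\mathbb R^{D-1}$ is continuous and injective. Since $\dim\Omega=D-1$, invariance of domain proves Proposition 3.3(2).

The block (4.4) contributes $2s^2+2s-1$ coordinates to $\theta$. Replace them by the off-diagonal entries of $K$, the entries of $Y,\gamma,h$, and $w_2,\dots,w_s$. There are again $2s^2+2s-1$ of these. By (4.4) and $\gamma^\top w=1$, the new list still generates $\mathbb Q(\theta)$. As it has $D-1$ members, they are algebraically independent.

By Lemma 4.2 we may now replace the last row of $K$ by the coefficients of $\chi_K$. This proves Proposition 3.3(4).

### 4.4. The Factorization Field

Since $V_{kk}=1$, each entry in row $k$ of $V$ is a ratio of two entries of the $k$th rank-one term. So $\mathbb F_M$ contains the coefficients of $\psi$, as well as the entries of $M$.

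Conversely, let $\sigma$ be an automorphism of $\mathbb C$ that fixes $M$ and $\psi$. By (4.5) it fixes $\gamma,h,w,K$, and hence $\varphi=\chi_K/\psi$. Lemma 4.1, applied to $(U,V)$ and $(\sigma U,\sigma V)$, shows that it fixes $U$ and $V$. By (4.7) it fixes $H$ and $W$.

Every subfield of $\mathbb C$ is the fixed field of the automorphisms that fix it pointwise. Hence $W$ and $H$ have entries in the field generated by $M$ and $\psi$. This proves Proposition 3.3(3). ∎

## 5. Proof of Theorem 3.2

The matrices of rank less than $r$ form a variety of dimension $D-(n+m-2r+1)$. If $\mathcal I_k$ is nonempty, then $n,m\ge r+k$, so this dimension is at most $D-2k-1$. In both parts we may therefore discard these matrices and assume $\mathcal I_k\subseteq\mathcal M$.

### 5.1. A Gap of $k$

Let $\mathcal Y$ be the set of rational pairs $(A,B)$, of sizes $n\times r$ and $r\times m$, with $AB\in\mathcal I_k$. Over each chart, the space of rank factorizations is isomorphic over $\mathbb Q$ to the product of the chart with $\mathrm{GL}_r$. Hence $\dim\mathcal Y=\dim\mathcal I_k+r^2$.

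Delete some rows of $A$ and some columns of $B$, at most $k-1$ in total. Restoring a row or column of the product costs at most one rational rank-one term. So the smaller product has nonnegative rank at most $r$ over $\mathbb R$ and more than $r$ over $\mathbb Q$.

By Lemma 2.1(1), this product has rank less than $r$ or lies on the boundary for its format. Such matrices lie in a proper subvariety of the matrices of rank at most $r$. Thus $\mathcal Y$ satisfies a nonzero polynomial equation that does not involve the deleted entries.

Any $k-1$ coordinates can be deleted in this way. Therefore no $r(n+m)-k+1$ coordinates are algebraically independent on a component of the Zariski closure of $\mathcal Y$. We conclude that $\dim\mathcal Y\le r(n+m)-k$, which is part (1).

### 5.2. Inner Dimension Four

By Lemma 2.1(2), a matrix in $\mathcal I_1$ with $M_{ij}=0$ lies on the relative boundary of a semialgebraic subset of $\mathcal M\cap\{M_{ij}=0\}$. These matrices form a set of dimension at most $D-2$. In view of Lemmas 2.1(1) and 2.2, part (2) follows from the next lemma.

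**Lemma 5.1.** *For $r=4$, every positive, rational, regular point $M\in\partial\mathcal N$ has a rational 4-dimensional NMF.*

*Proof.* Let $M=AB$ be a rational rank factorization, and let $W=AT$, $H=T^{-1}B$ be an NMF. Write $t_k$ for the columns of $T$ and $t_k^*$ for the rows of $T^{-1}$. Define
$$
\begin{aligned}
\mathcal T&=\{k:t_k\text{ is proportional to a rational vector}\},\\
\mathcal T^*&=\{k:t_k^*\text{ is proportional to a rational vector}\}.
\end{aligned}
$$
It suffices to prove that
$$\mathcal T\cap\mathcal T^*\neq\emptyset\quad\text{or}\quad|\mathcal T|\ge3\quad\text{or}\quad|\mathcal T^*|\ge3.\tag{5.1}$$

Indeed, if $k\in\mathcal T\cap\mathcal T^*$, then the term $At_kt_k^*B$ is rational, because $t_k^*t_k=1$. The remaining terms sum to a rational matrix of nonnegative rank at most three. This has a rational 3-dimensional NMF by [9, Corollary 4.6].

If instead $\{1,2,3\}\subseteq\mathcal T$, then $4\in\mathcal T^*$. After rescaling, the first three columns of $W$ and the last row of $H$ are rational. The equation $M=WH$ is then a rational linear system in the other entries. Having a nonnegative solution, it has a nonnegative rational one. The third case is symmetric.

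To prove (5.1), take the rational matrix $Z$ from (2.1), and put $X=ZH^\top$ and $Y=W^\top Z$. The following vectors are rational for all $i,j$:
$$
\sum_kX_{ik}t_k=BZ_{i,:}^\top,\qquad
\sum_kH_{kj}t_k=B_{:,j},\qquad
\sum_kY_{kj}t_k^*=Z_{:,j}^\top A.\tag{5.2}
$$

The $4\times4$ matrix $X^\top W=HY^\top$ is nonnegative and nonzero. Call the positions of its positive entries *arcs*. The two expressions for this matrix give two coverings of the set of arcs:

- by the *row rectangles* $\operatorname{supp}X_{i,:}\times\operatorname{supp}W_{i,:}$, for $X_{i,:}\ne0$;
- by the *column rectangles* $\operatorname{supp}H_{:,j}\times\operatorname{supp}Y_{:,j}$, for $Y_{:,j}\ne0$.

By (2.1), the two sides of each rectangle are disjoint. Positivity of $M$ gives:

> (P) If $Q\times P$ is a row rectangle and $Q'\times P'$ is a column rectangle, then $P\cap Q'\ne\emptyset$.

In particular, no rectangle is of both kinds. A row rectangle also cannot have $P=\{l\}$, since a column rectangle covering one of its arcs has $l\notin Q'$. So a row rectangle either has $|Q|=1$ or is a $2\times2$ rectangle, which we call a *square*. Using (5.2), and then the symmetric argument, we obtain:

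> (R) An arc $(k,l)$ with $k\notin\mathcal T$ lies in a row square.
>
> (C) An arc $(k,l)$ with $l\notin\mathcal T^*$ lies in a column square.

Suppose there are no squares. An element of $P\cap Q'$ in (P) is the end of one arc and the start of another, so it lies in $\mathcal T\cap\mathcal T^*$.

Otherwise, after transposing and relabelling if necessary, $\{1,2\}\times\{3,4\}$ is a row square. We claim that $3\in\mathcal T^*$.

If not, apply (C) to the arcs $(1,3)$ and $(2,3)$. It shows that $\{1,4\}\times\{2,3\}$ and $\{2,4\}\times\{1,3\}$ are column squares. Thus $(4,3)$ is an arc. These are the only two possible squares containing it, and neither is a row square, so (R) gives $4\in\mathcal T$. The line spanned by $t_4$ and the rational vectors $B_{:,j}$ of the two column squares together span $\langle t_1,t_2,t_4\rangle=\ker t_3^*$. Hence $3\in\mathcal T^*$, a contradiction.

The same argument gives $4\in\mathcal T^*$. So the second side of every row square lies in $\mathcal T^*$.

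Finally, let $Q'\times P'$ be a column rectangle covering $(1,4)$. Then $4\notin Q'$, so $3\in Q'$ by (P), and $(3,4)$ is an arc. If $3\in\mathcal T$, then (5.1) holds. Otherwise $(3,4)$ lies in a row square whose second side contains $1$ or $2$, and so $|\mathcal T^*|\ge3$. ∎

## 6. Conclusions

From inner dimension five on, lying on the boundary can be the only coincidence that irrationality needs. The equation (4.6) can be solved rationally for one entry of the matrix. Yet on a full-dimensional piece of its solution set, factoring the matrix amounts to finding a factor of a general polynomial of degree $r-3$.

Several quantitative questions remain. We have not determined the exact dimension of $\mathcal I_1$ for $r=4$, nor the smallest format in which codimension one occurs for $r=5$. We also do not know whether Theorem 3.2(1) is sharp for $k\ge2$. Finally, Appendix A gives a necessary condition on generic Galois groups, and it would be interesting to know which groups satisfying it occur.

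## Appendix A. Not Every Galois Group Is Generic

Call $M\in\partial\mathcal N$ *generic* if the field $\mathbb Q(M)$ generated by its entries has transcendence degree $D-1$. Examples are the matrices $M(\theta)$ of Theorem 3.1 for which the coordinates of $\theta$ are algebraically independent.

**Theorem A.1.** *Let $M\in\partial\mathcal N$ be generic and have a unique NMF. Then $\mathbb F_M/\mathbb Q(M)$ is finite, and any two $\mathbb Q(M)$-embeddings of $\mathbb F_M$ into its normal closure are interchanged by an element of the Galois group. In particular, if the extension is normal, then it is generated by square roots.*

So cyclic cubic extensions never occur generically, although by Theorem 3.1(3) every cyclic cubic number field occurs densely for $r=6$. The last step of the proof adapts the midpoint argument known from the quadratic case of the Jacobian conjecture; see [1].

*Proof.* Let $M=WH$ be the NMF, scaled so that a chosen entry in each column of $W$ equals $1$. Then $\mathbb F_M=\mathbb Q(W,H)$.

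*Step 1: a generic normal vector.* By Lemma 2.2, $M$ is regular. As $\delta$ ranges over the derivations of $\mathbb Q(M)$, the matrices $\delta M$ span a space of dimension $D-1$. It lies in $T_M\mathcal M\cap\ker df$, and so equals it.

Choose a basis $(Z_e)$ over $\mathbb Q(M)$ of its orthogonal complement in the space of all matrices. Put $Z=\sum_e\zeta_eZ_e$, with real $\zeta_e$ algebraically independent over $\mathbb F_M$. Then $\mathbb Q(M,Z)=\mathbb Q(M)(\zeta)$ has transcendence degree $nm$. On $T_M\mathcal M$ the functional $\langle Z,\cdot\rangle$ is a multiple of $df$, so $Z$ satisfies the vanishing conditions in (2.1).

Let $\mathcal A$ be the set of complex pairs $(W',H')$ such that

- the supports of $W'$ and $H'$ lie in those of $W$ and $H$,
- the chosen entries of $W'$ equal $1$, and
- $ZH'^\top$ vanishes on the support of $W$, and $W'^\top Z$ vanishes on the support of $H$.

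This is an affine space over $\mathbb K=\mathbb Q(Z)$, and it contains $P=(W,H)$. Let $\mu(W',H')=W'H'$.

*Step 2: $M$ is a generic point of $\overline{\mu(\mathcal A)}$ over $\mathbb K$.* Take any $(W',H')\in\mathcal A$ and let $M'=W'H'$. Every derivation $\delta$ of $\mathbb C$ satisfies
$$\langle Z,\delta M'\rangle=\langle ZH'^\top,\delta W'\rangle+\langle W'^\top Z,\delta H'\rangle=0.$$
Applying this to $\delta_1$, $\delta_2$, and their commutator gives
$$\langle\delta_1Z,\delta_2M'\rangle=\langle\delta_2Z,\delta_1M'\rangle.$$
So the vectors $(\delta M',\delta Z)$ form an isotropic subspace for the standard symplectic form on $\mathbb C^{2nm}$. Its dimension, which is the transcendence degree of $\mathbb Q(M',Z)$, is therefore at most $nm$. This bound is attained at $M'=M$, which proves the assertion.

*Step 3: $\mu$ is generically finite.* By generic smoothness, the fibre of $\mu:\mathcal A\to\overline{\mu(\mathcal A)}$ over $M$ is smooth. It is defined over $\mathbb R$. Its real points near $P$ are nonnegative, so uniqueness makes $P$ an isolated real point. The fibre thus has dimension zero at $P$, and $\mu$ is generically finite.

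It follows that $P$ is generic in $\mathcal A$ over $\mathbb K$ and algebraic over $\mathbb Q(M)(\zeta)$. By the choice of $\zeta$, it is algebraic over $\mathbb Q(M)$.

*Step 4: the interchange.* Let $P_1=(W_1,H_1)$ and $P_2=(W_2,H_2)$ be the images of $P$ under two embeddings. These embeddings extend so as to fix $\zeta$. Hence $P_1$ and $P_2$ are generic points of $\mathcal A$ with product $M$.

For $\tau$ transcendental over $\mathbb K(P_1,P_2)$, put $P(\tau)=(1-\tau)P_1+\tau P_2$. Then
$$\mu(P(\tau))=M-\tau(1-\tau)(W_1-W_2)(H_1-H_2)=\mu(P(1-\tau)).$$
The point $P(\tau)$ specializes to $P_1$, so it is generic and lies in a finite fibre. Thus the pair $(P(\tau),P(1-\tau))$ has transcendence degree $\dim\mathcal A$ over $\mathbb K$.

At $\tau=0$ and $\tau=1$ this pair specializes to $(P_1,P_2)$ and $(P_2,P_1)$, which have the same transcendence degree. A specialization that preserves transcendence degree is an isomorphism. Hence some $\mathbb K$-automorphism of $\mathbb K(P_1,P_2)$ interchanges $P_1$ and $P_2$. It fixes $M$, so its restriction to $\mathbb Q(P_1,P_2)$ extends to the required element of the Galois group.

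If the extension is normal, the group acts regularly on the embeddings. Every element then has order at most two, so the extension is generated by square roots. ∎
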